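# The Exact Price of Public Data in Proper Semi-Private Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-private learner may give up the privacy of a few unlabeled examples. Hopkins, Kane, Lovett, and Mahajan showed that it suffices to give up as many examples as a realizable learner uses, and conjectured that proper learners cannot do with fewer. We ask what the price of public data is when private data is plentiful, and find that under approximate differential privacy it has an exact answer.

Every class of VC dimension $d$ has a proper agnostic learner which uses $m$ public points and exceeds error $OPT+\varepsilon$ with probability at most $\Pr[\mathrm{Bin}(m,\varepsilon)<d]$, plus an arbitrarily small slack. The same holds over every finite label space, with $d$ the Natarajan dimension. For $\varepsilon<1/d$ the formula is exactly optimal, and improper learners can gain at most a factor of two in accuracy. The algorithm builds the cover of Hopkins et al. many times and keeps the hypotheses that recur.

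## 1 Introduction

Differential privacy rules out some of the simplest learning problems. Thresholds over an infinite domain, for instance, cannot be learned privately from any finite number of examples [BNSV15, ALMM19]. A little public data changes this: in the semi-private model of Beimel, Nissim, and Stemmer [BNS13], every VC class is learnable.

The best known public sample bounds come from a reduction of Hopkins, Kane, Lovett, and Mahajan (HKLM) [HKLM24]. Given a public unlabeled sample $S$, they run a realizable learner on every labeling of $S$, collect the outputs in a set $C(S)$, and privately select from it. For any fixed target, $C(S)$ probably contains a good approximation, a property they call *non-uniform covering*. At accuracy $\varepsilon$ and constant confidence, this costs $O(d/\varepsilon)$ public points for improper learning and $O(d\log(1/\varepsilon)/\varepsilon)$ for proper learning.

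HKLM conjectured that in the proper case, every class that is not privately learnable must pay the full realizable price. A simple example shows that some classes pay less (Proposition 2.1). This leaves open whether any class needs the logarithm, and what the true price is.

We approach this through the cover itself. Nothing stops us from building $C(S\cup T)$ for a large *private* sample $T$. We cannot publish this set, but we can publish any member that keeps appearing when $T$ is redrawn. This suggests a basic question: *how many sample points must be held fixed before the recurring hypotheses form a cover on their own?*

Fix any well-ordering $\prec$ of the class, and let the base learner return the first consistent hypothesis.

> **Algorithm 1: Intersecting Covers**
>
> **Input:** Public unlabeled sample $S$, private unlabeled batches $T_1,\dots,T_b$, private labeled sample $S_L$.
>
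> 1. Build the covers $C(S\cup T_1),\dots,C(S\cup T_b)$.
> 2. Keep the hypotheses whose number of appearances passes a noisy threshold.
> 3. **Return** one of them, chosen by the exponential mechanism on $S_L$.

The answer is a binomial tail. Write
$$\Phi_d(m,\varepsilon)=\sum_{i=0}^{d-1}\binom mi\varepsilon^i(1-\varepsilon)^{m-i}.$$

**Theorem 1.1 (Upper Bound (Informal Theorem 6.1)).** *For every class of VC dimension $d$ and every $\eta>0$, Algorithm 1 with $m$ public points and enough private data is a proper, approximately semi-private learner. Its error exceeds $OPT+\varepsilon$ with probability at most $\Phi_d(m,\varepsilon)+\eta$.*

**Theorem 1.2 (Lower Bound (Informal Theorem 7.1)).** *For $\varepsilon<1/d$, there is a class of VC dimension $d$ on which no proper semi-private learner has failure probability below $\Phi_d(m,\varepsilon)$, however much private data it uses.*

Thus for $\varepsilon<1/d$, the worst-case public sample complexity at failure probability $\beta$ is
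$$m^*=\min\{m:\Phi_d(m,\varepsilon)<\beta\}.$$
This is exact unless $\beta$ equals one of the values $\Phi_d(m,\varepsilon)$, in which case it is correct to within one sample. A Chernoff bound gives $m^*\le 2(d+\ln(1/\beta))/\varepsilon$. For fixed $d$ and $\beta$, the product $\varepsilon m^*$ tends as $\varepsilon\to0$ to the $(1-\beta)$-quantile of the Gamma distribution of shape $d$, which is $d+O_\beta(\sqrt d)$.

There are two caveats. First, Step 2 satisfies approximate privacy, whereas HKLM's reduction is pure. We do not know whether the logarithm can always be removed under pure privacy. Second, our private sample size is very large. It is independent of the domain and the distribution, and logarithmic in the additive privacy parameter, but the proof gives a tower of exponentials of height $O(d)$.

### 1.1 Proof Overview

Say that $S$ *pins* a hypothesis $f$ if $f$ precedes every other nearby hypothesis with the same labels on $S$. A large batch $T$ separates $f$ from all hypotheses that are not nearby, so a pinned hypothesis recurs in Step 1. We must show that some pinned hypothesis lies within $\varepsilon$ of the target $h$.

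Think of each point $x$ as a wall that divides the class according to the label of $x$. Several walls meet at $g$ if a tiny ball around $g$ shatters the corresponding points. Start at $h$ and walk until we hit the wall of a public point. Then walk along that wall until we hit a second, then along their intersection, and so on. At most $d$ walls can meet, so we get stuck after at most $d$ hits.

To travel a distance $\varepsilon$, the walk must sweep across an $\varepsilon$ fraction of the distribution. The chance of doing so while meeting fewer than $d$ public points is at most $\Phi_d(m,\varepsilon)$.

The main step is to show that getting stuck produces a pinned hypothesis. There is no convexity to use, and the order $\prec$ is arbitrary. We replace each wall by a row of similar points and take the first nearby hypothesis that is non-constant on every row. One minority point from each row turns out to pin it.

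### 1.2 Beyond Proper Binary Classification

**Finite label spaces.** Theorem 1.1 holds for every finite label space and every loss in $[0,1]$, with $d$ the Natarajan dimension. The public sample size does not depend on the number of labels. By comparison, realizable sample complexity, and hence the public cost of HKLM's reduction, is governed by the DS dimension [Pab26]. That dimension can be arbitrarily large when the Natarajan dimension is one [BCDMY22].

**Improper learners.** For $\varepsilon<1/(2d)$, every learner for $d$ independent thresholds has worst-case failure probability at least $\Phi_d(m,2\varepsilon)$, up to a negligible privacy term (Theorem 7.1). The same bound holds for halfspaces in $\mathbb Q^d$, which have VC dimension $d+1$. So as $\varepsilon\to0$, their public sample complexity lies between roughly $d/(2\varepsilon)$ and $d/\varepsilon$. We leave the exact improper constant open.

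## 2 Two Warm-Up Classes

Let's first see the two ways in which a hypothesis can be pinned.

**Thresholds.** Let $h_t(x)=\mathbb 1[x\le t]$ on the positive integers, for $t\ge0$, ordered by $t$. A public point $a$ pins $h_a$, and $h_0$ is always pinned. If $h_0$ is not $\varepsilon$-close to the target $h_t$, then the points $a\le t$ for which $h_a$ is $\varepsilon$-close have mass more than $\varepsilon$. We therefore fail with probability at most $(1-\varepsilon)^m=\Phi_1(m,\varepsilon)$.

**Punctured blocks.** Take disjoint blocks $X_1,X_2,\dots$ with $|X_L|=L$. For $i\in X_L$, let $h_{L,i}$ be $0$ on $X_L\setminus\{i\}$ and $1$ elsewhere. This class has VC dimension two and is a standard hard case for proper learning [DS14, BHMZ20].

Indeed, let $L=\lfloor1/\varepsilon\rfloor$, pick $i$ at random, and sample uniformly from $X_L\setminus\{i\}$. Every hypothesis other than $h_{L,i}$ has error above $\varepsilon$. Given the sample, $i$ is uniform among the unseen points. By coupon collecting, a proper learner needs $\Omega(L\log L)$ examples.

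But this target is far from all other hypotheses, so it is pinned without any public data. For this class we can even dispense with approximate privacy.

**Proposition 2.1.** *There is a class of VC dimension three that is not privately learnable, has proper realizable sample complexity $\Omega(\log(1/\varepsilon)/\varepsilon)$, and has a proper, purely semi-private learner with $O(1/\varepsilon)$ public points at constant confidence.*

*Proof.* Take the product of the two classes on the disjoint union of their domains. Only the last claim needs proof, and by the exponential mechanism it suffices to build a bounded non-uniform cover for each factor. We did this for thresholds above.

For blocks, list the all-ones hypothesis (the case $L=1$). For each block $X_L$ that meets $S$, also list $h_{L,j}$ whenever $j$ lies in $S$ or among the first $\lceil1/\varepsilon\rceil$ points of $X_L$.

Let the target be $h_{L,i}$. If $X_L$ has mass at most $\varepsilon$, the all-ones hypothesis is close. Otherwise $S$ probably meets $X_L$. If $i$ has mass above $\varepsilon$, then $S$ probably contains $i$. If not, some listed $j$ equals $i$ or has mass at most $\varepsilon$, and $h_{L,j}$ is $2\varepsilon$-close. ∎

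## 3 Related Work

**Semi-private learning.** The model and the $O(d\log(1/\varepsilon)/\varepsilon)$ proper bound are due to Beimel, Nissim, and Stemmer [BNS13], with an agnostic analysis by Alon, Bassily, and Moran [ABM19]. The latter also prove that classes of infinite Littlestone dimension need $\Omega(1/\varepsilon)$ public points, even under approximate privacy. Step 1 of our algorithm and the notion of a non-uniform cover are from [HKLM24].

**Stability and privacy.** Steps 2 and 3 follow the passage from stability to privacy of Bun, Livni, and Moran [BLM20] and its list version in [GGKM21], using stable histograms [KKMN09]. Those works obtain recurring hypotheses from finite Littlestone dimension, and we obtain them from a fixed public sample. Our lower bounds adapt the Ramsey method of [ALMM19] and the use of random prefixes in [BNSV15].

**Binomial tails and proper learning.** Campi and Garatti [CG08] showed that $\Phi_d$ is the exact tail bound for the violation probability of a sampled convex program in $d$ variables. For arbitrary VC classes, no such bound holds for ordinary proper learners. Bousquet et al. [BHMZ20] show that the logarithm can be removed only under a Helly-type condition. Our theorem says that with private help, the convex formula holds for every class.

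Two further ingredients have precedents. Shattering by small balls appears in Hanneke's work on active learning [Han12], and finding a product set inside a dense set of tuples goes back to Erdős [Erd64].

### Paper Organization

Section 4 fixes notation. Section 5 shows that pinned hypotheses form a non-uniform cover, Section 6 turns this into a learner, and Section 7 proves the lower bounds.

## 4 Preliminaries

Let $X$ be a countable instance space, $Y$ a finite label space, and $H\subseteq Y^X$ a non-empty class with a well-ordering $\prec$. Countability only serves to avoid measurability issues. None of our bounds depends on $X$.

For a distribution $D$ over $X$, write $\operatorname{dist}(f,g)=D(\{f\ne g\})$, and let $B(g,\rho)$ be the closed ball of radius $\rho$ in $H$. A *cube* in $Y^j$ is a product of $j$ two-element sets. A set $G\subseteq H$ *shatters* a tuple $A\in X^j$ if its set of patterns $G|_A$ contains a cube. Every non-empty set shatters the empty tuple. The *Natarajan dimension* of $H$ is the greatest length of a shattered tuple. For $|Y|=2$ it is the VC dimension.

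Through Section 6, $H$ has Natarajan dimension at most $d$, where $d\ge1$. All constants may depend on $d$ and $|Y|$, but not otherwise on $H$, $\prec$, or $D$. We use three standard facts.

1. **Growth** [Nat89, HL95]. $H$ has at most $\Pi(n)=(n|Y|^2)^d$ patterns on $n$ points.
2. **Nets** [HW87]. Call $T$ a *$\gamma$-net* if it meets $\{f\ne g\}$ whenever $\operatorname{dist}(f,g)>\gamma$. These sets have at most $\Pi(n)^2$ traces on $n$ points, so there is $t(\gamma)$ such that $T\sim D^{t(\gamma)}$ is a $\gamma$-net with probability at least $3/4$. Consequently, a subset of $H$ with pairwise distances above $\gamma$ has size at most $P(\gamma)=\Pi(t(\gamma))$.
3. **Selection** [MT07, KLNRS11]. For a loss in $[0,1]$ and $\alpha,\xi\le 1$, the exponential mechanism on a finite class $C$ is $(\alpha,0)$-private. Given $O(\log(2|C|/\eta)/(\alpha\xi^2))$ examples, it has excess error at most $\xi$ with probability $1-\eta$.

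**Definition 4.1 (Semi-Private Learning).** A learner receives $m$ public points and $n$ private labeled examples. It is *$(\alpha,\delta)$-semi-private* if for every fixed public input, every two private inputs $Z,Z'$ differing in one example, and every event $E$,
$$\Pr[\text{output on }Z\in E]\le e^\alpha\Pr[\text{output on }Z'\in E]+\delta.$$
It is *proper* if its output lies in $H$.

The private examples are drawn i.i.d. from a distribution over $X\times Y$, and the public points from its marginal. The *error* of a hypothesis is its expected loss, and $OPT$ is the infimum of the error over $H$. As usual, the regime of interest is $\delta\ll1/n$.

## 5 The Core Theorem: Pinned Hypotheses Form a Cover

**Definition 5.1 (Pinning).** A tuple $S$ *$\gamma$-pins* $f\in H$ if no $g\prec f$ satisfies both $g|_S=f|_S$ and $\operatorname{dist}(f,g)\le\gamma$.

Pinning is preserved by adding points to $S$ and by decreasing $\gamma$.

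**Theorem 5.2 (Pinning → Non-Uniform Cover).** *For all $m\ge1$ and $\varepsilon,\eta\in(0,1)$ there is $\gamma>0$ such that for every $D$ and every $h\in H$,*
$$\Pr_{S\sim D^m}\big[S\ \gamma\text{-pins no member of }B(h,\varepsilon)\big]\le\Phi_d(m,\varepsilon)+\eta .$$

The pinned hypothesis need not agree with $h$ on $S$. This is why Algorithm 1 keeps every labeling.

For the rest of the section, fix $D$, $h$, and a radius $r$. The *wall* of a tuple $A$ at scale $\rho$ is
$$W_\rho(A)=\{g\in H: B(g,\rho)\text{ shatters }A\}.$$
A *$\rho$-path for $A$* is a finite sequence in $W_{2\rho}(A)$ whose consecutive members are within distance $3\rho$. For $\gamma\le\rho$, we call $A$ *$(\gamma,\rho)$-trapped* if there is $g\in W_\gamma(A)$ such that every $\rho$-path for $A$ starting at $g$ stays in $B(h,r)$. The constants below do not depend on $h$ or $r$.

### 5.1 Trapped Tuples Pin

Put $q=2d+1$. Call a $q$-tuple *$\gamma$-fragile* if some two hypotheses within distance $\gamma$ disagree on all its entries.

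**Claim 5.3.** *The probability $p$ that a tuple drawn from $D^q$ is $\gamma$-fragile tends to $0$ as $\gamma\to0$, uniformly in $H$ and $D$.*

*Proof.* Let $\gamma\le1/(2n)$, and fix a witnessing pair for each fragile tuple. Draw $n$ points and consider a set $I$ of $q$ indices. With probability at least $p(1-\gamma)^{n-q}\ge p/2$, these entries form a fragile tuple whose witnessing pair agrees on all the other points. In that case $I$ is the trace of a set $\{f\ne g\}$. There are at most $\Pi(n)^2$ traces, so
$$p\le2\Pi(n)^2\Big/\binom n{2d+1}=O(1/n).\qquad∎$$

**Lemma 5.4 (Core Lemma: Trapped → Pinned).** *For all $\rho,\kappa\in(0,1)$ there is $\gamma\in(0,\rho]$ such that for every $0\le j\le d$,*
$$\Pr_{A\sim D^j}\big[A\text{ is }(\gamma,\rho)\text{-trapped and }\gamma\text{-pins no member of }B(h,r+\rho)\big]\le\kappa.$$

*Proof.* Let $\mathcal N$ be a maximal subset of $H$ with pairwise distances above $\rho$, and call its members *centers*. Every hypothesis is within $\rho$ of a center. The *type* of $A$ is the list of pattern sets $(B(u,2\rho)|_A)_{u\in\mathcal N}$. There are at most $K=2^{|Y|^dP(\rho)}$ types.

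A *row* is a sequence of $2q$ points. It is *firm* if any two hypotheses within distance $\gamma$ disagree on fewer than $q$ of its entries. By Claim 5.3 and a union bound, we can choose $\gamma\le\rho$ so that $d$ random rows are all firm except with probability less than $(\kappa/K)^{(2q)^d}$.

Suppose the lemma fails for this $\gamma$. Then there is a set $E$ of offending tuples, all of one type, with mass $p>\kappa/K$. Draw $j$ independent rows. A *transversal* is a tuple with one entry from each row. By Jensen's inequality, replacing one coordinate by a row and requiring all $2q$ resulting events to hold leaves at least the $2q$-th power of the probability. Doing this $j$ times, all transversals lie in $E$ with probability at least $p^{(2q)^j}$. We may therefore fix firm rows $R_1,\dots,R_j$ whose transversals all lie in $E$.

Fix a transversal $A^0$, and let $g$ witness that it is trapped. Call a hypothesis *mixed* if it is non-constant on every row. We make two observations.

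*(i) A center $u$ within $\rho$ of a mixed hypothesis $f$ lies in $W_{2\rho}(A^0)$.* Choose two labels that $f$ takes on each row. Every member of the resulting cube is the pattern of $f$ on some transversal. All transversals have the same type, so the whole cube lies in $B(u,2\rho)|_{A^0}$.

*(ii) Some $f_0\in B(g,\gamma)$ is mixed.* On each row, $g$ takes at most one label more than $q$ times. Since $B(g,\gamma)$ shatters $A^0$, it contains an $f_0$ which, for every row, avoids that label at the row's entry of $A^0$. If $f_0$ were constant on a row, firmness would force $g$ to take the same label more than $q$ times there, which is a contradiction.

Let $\mathcal C$ be the set of centers reachable from $g$ by $\rho$-paths for $A^0$, so that $\mathcal C\subseteq B(h,r)$. Let $U$ be the set of mixed hypotheses within $\rho$ of $\mathcal C$. By (i), a center within $\rho$ of $f_0$ is reachable from $g$ in one step, so $U$ is non-empty. Let $f$ be the $\prec$-first member of $U$. Then $f\in B(h,r+\rho)$.

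Since $f$ is mixed, each row $R_i$ has an entry $a_i$ whose label under $f$ occurs at most $q$ times in that row. We claim that $A=(a_1,\dots,a_j)$ $\gamma$-pins $f$.

Let $f'\in B(f,\gamma)$ agree with $f$ on $A$. At least $q$ entries of $R_i$ have an $f$-label other than $f(a_i)$, and by firmness $f'$ agrees with $f$ on one of them. So $f'$ is mixed. A center within $\rho$ of $f'$ lies in $W_{2\rho}(A^0)$ by (i), and it is within $2\rho+\gamma\le3\rho$ of a member of $\mathcal C$. It therefore belongs to $\mathcal C$. Hence $f'\in U$ and $f\preceq f'$.

This proves the claim, and contradicts $A\in E$. ∎

### 5.2 Long Walls Are Crossed

Next we show that if we can travel along the wall of $A$, then almost every point whose label changes on the way extends $A$ to a longer shattered tuple.

**Lemma 5.5.** *For all $\gamma',\kappa\in(0,1)$ there is $\rho\in(0,\gamma'/6]$ with the following property. Suppose $|A|\le d$ and some $\rho$-path for $A$ starts at $g$ and leaves $B(h,r)$. Then there are hypotheses $g=u_0,\dots,u_L$ and a set $Z\subseteq X$ such that:*

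1. *$u_L\notin B(h,r)$, each step has $\operatorname{dist}(u_{i-1},u_i)\le\gamma'$, and $L$ is bounded in terms of $\gamma'$.*
2. *$D(Z)\le\kappa$.*
3. *If $x\notin Z$ and $u_{i-1}(x)\ne u_i(x)$, then $u_{i-1}\in W_{\gamma'}(A,x)$.*

*Proof.* Put $L_0=2|Y|^{2d}P(\gamma'/2)$, and choose $\rho\le\gamma'/6$ with $L_0(2^{d+1}+3)\rho\le\kappa$.

For each $u\in W_{2\rho}(A)$, fix a cube in $B(u,2\rho)|_A$ and at most $2^d$ *witnesses* in $B(u,2\rho)$ realizing it. Join two members of $W_{2\rho}(A)$ by a *short edge* if they are within $3\rho$. Join them by a *long edge* if they have the same cube and are within $\gamma'/2$. By assumption, this graph has a path from $g$ to the complement of $B(h,r)$. Let $u_0,\dots,u_L$ be a shortest one.

Vertices of this path with the same cube and the same index parity are more than $\gamma'/2$ apart, since otherwise there would be a shortcut. There are at most $|Y|^{2d}$ cubes, so the path has at most $L_0$ vertices.

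Let $Z$ consist of the points where some $u_i$ disagrees with one of its witnesses, together with the points where the ends of a short edge of the path disagree. Then $D(Z)\le L_0(2^d\cdot2\rho+3\rho)\le\kappa$.

If $x\notin Z$ and $u_{i-1}(x)\ne u_i(x)$, the edge is long, so both ends have the same cube. The witnesses of $u_{i-1}$ realize this cube with label $u_{i-1}(x)$ at $x$, and those of $u_i$ realize it with label $u_i(x)$. Together they shatter $(A,x)$. All of them lie within $2\rho+\gamma'/2\le\gamma'$ of $u_{i-1}$. ∎

### 5.3 The Walk

The binomial tail comes from the fact that adaptivity does not help in avoiding a random sample.

**Lemma 5.6 (Adaptive Search).** *Let $x_1,\dots,x_m\sim D$ be independent and let $\varepsilon\in(0,1)$. A searcher names a bounded number of subsets of $X$ one at a time. After each, it learns the indices and values of the samples in that set. The probability that the union of the named sets ever has mass at least $\varepsilon$ while containing fewer than $d$ samples is at most $\Phi_d(m,\varepsilon)$.*

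*Proof.* We induct on the number of sets, for all $D,m,d,\varepsilon$ at once, with $\Phi_k=0$ for $k\le0$. With no sets the probability is zero. Let the first set have mass $\mu$. If $\mu\ge\varepsilon$, the probability is at most $\Phi_d(m,\mu)\le\Phi_d(m,\varepsilon)$.

Otherwise the set contains $s\sim\mathrm{Bin}(m,\mu)$ samples, and the others are independent draws from $D$ conditioned on its complement. Put $\varepsilon'=(\varepsilon-\mu)/(1-\mu)$. By induction the probability is at most $\mathbb E[\Phi_{d-s}(m-s,\varepsilon')]$. This equals $\Phi_d(m,\varepsilon)$, because $s+\mathrm{Bin}(m-s,\varepsilon')$ has law $\mathrm{Bin}(m,\varepsilon)$. ∎

*Proof of Theorem 5.2.* Choose $0<\kappa<\varepsilon/2$ with $2m\kappa+3(d+1)m^{d+2}\kappa\le\eta$, and set $r=\varepsilon-\kappa$.

**Scales.** Put $\gamma_{d+1}=\kappa$. For $j=d,\dots,0$, take $\rho_j$ from Lemma 5.5 applied to $(\gamma_{j+1},\kappa)$, and then $\gamma_j$ from Lemma 5.4 applied to $(\rho_j,\kappa)$. Thus
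$$\gamma_0\le\rho_0\le\gamma_1\le\dots\le\rho_d\le\gamma_{d+1}=\kappa.$$
We prove the theorem with $\gamma=\gamma_0$. Call a $j$-tuple *trapped* if it is $(\gamma_j,\rho_j)$-trapped.

**The plan.** Before drawing $S$, we declare some tuples *reachable* and give each a base point $g_A\in W_{\gamma_{|A|}}(A)$. The empty tuple is reachable, with base point $h$.

If a reachable $j$-tuple $A$ is not trapped, some $\rho_j$-path from $g_A$ leaves $B(h,r)$. Fix the sequence $u_0,\dots,u_L$ and the set $Z_A$ given by Lemma 5.5, and put
$$Q_i^A=\{x:u_0(x)=\dots=u_{i-1}(x)\ne u_i(x)\}.$$
These sets are disjoint, and each has mass at most $\kappa$. For $x\in Q_i^A\setminus Z_A$, declare $(A,x)$ reachable with base point $u_{i-1}$.

No $(d+1)$-tuple is shattered. So if $A$ is a reachable $d$-tuple that is not trapped, every $Q_i^A$ lies in $Z_A$. Then $\operatorname{dist}(g_A,u_L)\le\kappa$, which gives
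$$\operatorname{dist}(g_A,h)>\varepsilon-2\kappa.\tag{1}$$

**Accidents.** Now draw $S$. An *accident* occurs if, for some ordered choice of $j\le d$ distinct sample indices forming a tuple $A$, one of the following holds:

- $A$ is trapped but $\gamma_j$-pins no member of $B(h,\varepsilon)$.
- $A$ is reachable and not trapped, and another sample lies in $Z_A$.
- $A$ is reachable and not trapped, and two other samples lie in the same $Q_i^A$.

For a fixed choice of indices, these have probability at most $\kappa$, $m\kappa$, and $m^2\kappa$. The first bound is Lemma 5.4, as $r+\rho_j\le\varepsilon$. The third uses $\sum_iD(Q_i^A)^2\le\kappa$. An accident therefore has probability at most $3(d+1)m^{d+2}\kappa$.

**The search.** Start with $A$ empty. While $|A|<d$ and $A$ is not trapped, name $Q_1^A,Q_2^A,\dots$ in turn. If $Q_i^A$ contains no unused sample, move to $u_i$ and continue. If it contains exactly one unused sample $x$, and $x\notin Z_A$, mark that sample as used and restart with $(A,x)$, staying at $u_{i-1}$. In any other case, or on reaching $u_L$, stop.

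Suppose there is no accident and $S$ $\gamma$-pins no member of $B(h,\varepsilon)$. Then the search never meets a trapped tuple. At all times, the union of the named sets contains exactly the used samples. It also contains every point where our current hypothesis differs from $h$.

The search can now end in only two ways. It may reach some $u_L\notin B(h,r)$ with fewer than $d$ samples used. Or it may use a $d$-th sample, in which case (1) shows that we were more than $\varepsilon-2\kappa$ from $h$ just before naming the last set.

Either way, at some moment the named sets had total mass above $\varepsilon-2\kappa$ and contained fewer than $d$ samples. By Lemma 5.6 this has probability at most
$$\Phi_d(m,\varepsilon-2\kappa)\le\Phi_d(m,\varepsilon)+2m\kappa.$$
Adding the probability of an accident completes the proof. ∎

## 6 From Pinning to Privacy

The pinned hypotheses depend on $D$, so they cannot be computed from $S$ alone. Let's check that Algorithm 1 finds them privately.

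**Theorem 6.1 (Proper Semi-Private Learning).** *For all $d,m\ge1$, finite $Y$, and $\varepsilon,\eta\in(0,1)$, there is $N$ such that the following holds for all $\alpha,\delta\in(0,1)$. Every class of Natarajan dimension at most $d$, under any loss $\ell:Y\times Y\to[0,1]$, has a proper $(\alpha,\delta)$-semi-private learner using $m$ unlabeled public points and at most $\frac N\alpha\log\frac2{\alpha\delta}$ private examples, such that for every distribution over $X\times Y$,*
$$\Pr[\mathrm{error}>OPT+\varepsilon]\le\Phi_d(m,\varepsilon)+\eta.$$

*Proof.* Put $\xi=\min\{\varepsilon/4,\eta/(8m)\}$. Take $\gamma$ from Theorem 5.2 with accuracy $\varepsilon-2\xi$ and slack $\eta/4$. Use batches of size $t=t(\gamma)$, obtained by discarding the labels of private examples. Each cover has at most $M=\Pi(m+t)$ members. Set
$$\sigma=2M/\alpha,\qquad\tau=1+\sigma\ln(M/\delta),\qquad b=\lceil2\tau+8\sigma\ln(6/\eta)\rceil.$$
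In Step 2, consider each hypothesis that appears in at least one cover. Add independent Laplace noise of scale $\sigma$ to its count, and keep it if the result exceeds $\tau$. If nothing is kept, return the first member of $H$. In Step 3, use enough fresh examples to get excess error $\xi$ over $bM$ hypotheses with probability $1-\eta/6$. The total private sample size is as claimed.

**Privacy.** Changing an example in a batch changes at most $2M$ counts, each by one. Between two consecutive positive counts, the decision to keep a hypothesis is $(\alpha/2M,0)$-indistinguishable. Between counts zero and one, its probability changes by $\frac12e^{-(\tau-1)/\sigma}=\delta/(2M)$. By composition, Step 2 is $(\alpha,\delta)$-private. Step 3 sees the batches only through Step 2, and is $(\alpha,0)$-private in its own examples.

**Accuracy.** Fix $h\in H$ with error at most $OPT+\xi$. Except with probability
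$$\Phi_d(m,\varepsilon-2\xi)+\eta/4\le\Phi_d(m,\varepsilon)+\eta/2,$$
the sample $S$ $\gamma$-pins some $f$ within $\varepsilon-2\xi$ of $h$. This $f$ has error at most $OPT+\varepsilon-\xi$.

Any $g\prec f$ that agrees with $f$ on $S$ is more than $\gamma$ from $f$. So if $T_i$ is a $\gamma$-net, $f$ is the first hypothesis with its pattern on $S\cup T_i$, and $f\in C(S\cup T_i)$. By Hoeffding's inequality, at least $b/2$ batches are nets except with probability $e^{-b/8}\le\eta/6$.

Since $b/2\ge\tau+\sigma\ln(6/\eta)$, the hypothesis $f$ is then kept except with probability $\eta/6$. Finally, Step 3 loses at most $\xi$ except with probability $\eta/6$. ∎

## 7 Matching Lower Bounds

We use binary classification loss and two classes of VC dimension $d$. Each is a product of $d$ classes of VC dimension one.

- The **prefix class** has domain $[d]\times\{0,1\}^*$. A hypothesis is given by strings $v_1,\dots,v_d$, and labels $(c,u)$ with $1$ exactly when $u$ is a prefix of $v_c$.
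- The **threshold class** has domain $[d]\times\mathbb N$, where $\mathbb N=\{1,2,\dots\}$. A hypothesis is given by $t_1,\dots,t_d\in\mathbb N$, and labels $(c,y)$ with $\mathbb 1[y\le t_c]$.

Halfspaces in $\mathbb Q^d$ contain the threshold class: send $(c,y)$ to $ye_c$ and use the halfspace $\sum_cx_c/t_c\le1$.

**Theorem 7.1 (Public Lower Bound).** *Consider an $(\alpha,\delta)$-semi-private learner with $m$ public examples, which may be labeled, and $n$ private examples. Let $\beta$ be the supremum over realizable distributions of the probability that its error exceeds $\varepsilon$.*

1. *For a proper learner of the prefix class and $\varepsilon<1/d$, we have $\beta\ge\Phi_d(m,\varepsilon)-2dn\delta$.*
2. *For any learner of the threshold class and $\varepsilon<1/(2d)$, we have $\beta\ge\Phi_d(m,2\varepsilon)-2dn\delta$.*

The idea is that on a suitably sparse set of integers, the learner's predictions can only change at public points. Call a randomized map from $z\in\mathbb N^{m+n}$ to a function $F:\mathbb N\to\{0,1\}$ a *mechanism* if it is $(\alpha,\delta)$-private in the last $n$ entries.

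**Lemma 7.2 (Flatness).** *Given finitely many mechanisms and an integer $B\ge2$, there are finite blocks $V_1<\dots<V_B$ of integers, of a common size $w\ge B^2$, with the following property. Let $z$ have all its entries in these blocks, with no two entries in the same block or in adjacent blocks. Write $F_s$ for the average of $F$ over $V_s$. Then for each mechanism, with probability at least $1-2n\delta-1/B$,*
$$|F_s-F_{s'}|\le1/B\quad\text{whenever }V_s\cup\dots\cup V_{s'}\text{ contains no public entry.}$$

*Proof.* Put $w=\lceil4e^\alpha B^6\rceil$ and $k=m+n$. Color each set $\{v_1<\dots<v_{k+2}\}$ by the values $\lfloor w\,\mathbb E[F(v_a)F(v_{a'})]\rfloor$ on input $(v_{\pi(1)},\dots,v_{\pi(k)})$, over all mechanisms, all $a<a'$, and all maps $\pi:[k]\to[k+2]$. Ramsey's theorem gives an infinite monochromatic set $V$. Padding with larger elements, we see that within $V$, the order type of $(z,y,y')$ determines $\mathbb E[F(y)F(y')]$ to within $1/w$ whenever $y<y'$. Let the blocks be the first $B$ runs of $w$ consecutive elements of $V$.

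Suppose $z\in V^k$ has no entry in $V_s\cup V_{s+1}$. All pairs $y<y'$ in this union have the same order type with $z$, so their moments lie in one interval $[\lambda,\lambda+1/w]$. Therefore
$$\mathbb E(F_s-F_{s+1})^2\le2(\lambda+2/w)-2\lambda=4/w,$$
and $|F_s-F_{s+1}|>B^{-2}$ has probability at most $4B^4/w$.

If instead the two blocks contain a single entry and it is private, move it to an element of $V$ above all the blocks. Privacy then bounds the same probability by $4e^\alpha B^4/w+\delta$.

Each private entry affects at most two pairs of adjacent blocks. So except with probability $1/B+2n\delta$, all adjacent blocks without a public entry have averages within $B^{-2}$. Summing along $V_s,\dots,V_{s'}$ proves the lemma. ∎

**Claim 7.3.** *Throw $m$ independent uniform points into $d$ disjoint copies of $[0,1/d]$. Let $G_c$ be the smallest point in copy $c$, or $1/d$ if there is none. For $\varepsilon<1/d$, we have $\Pr[\sum_cG_c>\varepsilon]=\Phi_d(m,\varepsilon)$.*

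*Proof.* If $m<d$, some copy is empty and both sides equal one. Otherwise, for $s_1,\dots,s_d\in[0,1/d)$,
$$\Pr[G_c>s_c\text{ for all }c]=\Big(1-\sum_cs_c\Big)^m.$$
This is also the joint survival function of the first $d$ spacings of $m$ uniform points in $[0,1]$. The two laws thus agree on $[0,1/d)^d$, which contains the event that the sum is at most $\varepsilon$. The spacings sum to the $d$-th smallest point, which exceeds $\varepsilon$ with probability $\Phi_d(m,\varepsilon)$. ∎

*Proof of Theorem 7.1.* **Part 1.** For each list of tags $(c_i)\in[d]^{m+n}$ and each $c\in[d]$, define a mechanism as follows. Draw uniform infinite bit strings $\omega_1,\dots,\omega_d$, and write $\omega|_y$ for the prefix of length $y$. Run the learner on the points $(c_i,\omega_{c_i}|_{z_i})$, all labeled $1$, to obtain $f$. Return $F(y)=f(c,\omega_c|_y)$.

Apply Lemma 7.2 with $B=d(J+1)$. Divide the blocks into $d$ consecutive segments, each with $J$ *data blocks* followed by one *sentinel block*. Let $D_\omega$ be uniform over the points $(c,\omega_c|_y)$ with $y$ in a data block of segment $c$, all labeled $1$. This distribution is realizable. The tags and depths of a sample from $D_\omega$ are independent of $\omega$. They satisfy the spacing condition of the lemma with probability $1-o(1)$ as $J\to\infty$. Condition on such tags and depths.

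The learner's string $v_c$ is independent of the bits of $\omega_c$ beyond the data blocks of segment $c$. So $F$ equals $1$ at the $i$-th element of that segment's sentinel block with probability at most $2^{-i}$. This is where we use properness. The sentinel average has expectation at most $1/w$, and hence exceeds $1/B$ with probability at most $1/B$.

Let $G_c^J$ be the mass of the data blocks in segment $c$ that lie above all its public entries. By flatness, except with probability $2dn\delta+o(1)$, the average of $f$ on every such block is at most $2/B$. The error is then at least $(1-2/B)\sum_cG_c^J$.

As $J\to\infty$, the vector $(G_c^J)$ converges in law to $(G_c)$ from Claim 7.3. The failure probability averaged over $\omega$ is therefore at least $\Phi_d(m,\varepsilon)-2dn\delta-o(1)$. Some fixed $\omega$ does at least as badly.

**Part 2.** Now each tag consists of a coordinate $c_i$ and a label. The mechanisms run the learner on the points $(c_i,z_i)$ with these labels and return $F(y)=f(c,y)$.

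Take $B=2dJ$ and form $d$ segments of $2J$ blocks. Use the uniform distribution over the points $(c,y)$ with $y$ in segment $c$. Label the first $J$ blocks of each segment $1$ and the others $0$. This is realizable.

Let $k_c\le J$ be the largest number such that the $k_c$ blocks on each side of the middle of segment $c$ contain no public entry. Let $G_c^J=2k_c/B$ be their total mass. Pair the blocks on the left with those on the right. By flatness, the two error rates in each pair sum to $(1-F_s)+F_{s'}\ge1-1/B$. So except with probability $2dn\delta+o(1)$, the error is at least $\frac12(1-1/B)\sum_cG_c^J$.

Again $(G_c^J)$ converges in law to $(G_c)$. Applying Claim 7.3 at $2\varepsilon$ completes the proof. ∎

## References

- **[ABM19]** N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.
- **[ALMM19]** N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
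- **[BCDMY22]** N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. FOCS 2022.
- **[BHMZ20]** O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT 2020.
- **[BLM20]** M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.
- **[BNS13]** A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM 2013.
- **[BNSV15]** M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
- **[CG08]** M. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optimization, 2008.
- **[DS14]** A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT 2014.
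- **[Erd64]** P. Erdős. On extremal problems of graphs and generalized graphs. Israel J. Mathematics, 1964.
- **[GGKM21]** B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC 2021.
- **[Han12]** S. Hanneke. Activized learning: transforming passive to active with improved label complexity. JMLR, 2012.
- **[HKLM24]** M. Hopkins, D. M. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. TheoretiCS, 2024.
- **[HL95]** D. Haussler, P. Long. A generalization of Sauer's lemma. J. Combinatorial Theory A, 1995.
- **[HW87]** D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete & Computational Geometry, 1987.
- **[KKMN09]** A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. WWW 2009.
- **[KLNRS11]** S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Computing, 2011.
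- **[MT07]** F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- **[Nat89]** B. K. Natarajan. On learning sets and functions. Machine Learning, 1989.
- **[Pab26]** C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
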